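# Partial Identifiability in Task Completion for Agents With Partial Naïveté and General Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to study procrastination is to infer an agent's *time preferences* from the *time* at which it completes a task. Heidhues and Strack (2021) showed that this fails for quasi-hyperbolic agents that are fully sophisticated or fully naïve: any completion rate that rises towards the deadline can be explained by some stationary distribution of payoffs. Their proofs do not cover *partially naïve* agents. We settle this remaining case, for all values of the parameters. We also remove the quasi-hyperbolic assumption. If missing the deadline is penalised, the same conclusion holds for every positive non-increasing discount function, whichever such function the agent expects its future selves to use. It holds even if the task is known to be costly, and even if all deadlines are observed at once. Finally, we show that varying the penalty can remove the ambiguity. For costly tasks with full support, the last two periods then identify present bias, naïveté and long-run patience, with no parametric assumption on the costs.

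## 1 Introduction

People often have to finish a task, such as a tax return, before a deadline. Their completion times are easy to record, and many finish late. It is tempting to read this as evidence of present bias, and such data have been used to estimate time preferences (e.g. Martinez, Meier, and Sprenger 2023).

The central difficulty is that delay has a second explanation. If the cost of the task changes from day to day, then even a time-consistent agent may wait for a better day. Heidhues and Strack (2021) asked whether these explanations can be separated when payoffs are drawn independently from a fixed but unknown distribution. They considered agents with long-run discount factor $\delta$ and present bias $\beta$, who believe that their future present bias will be $\hat\beta$. They proved that the completion rate always rises towards the deadline. They also proved a converse for sophisticated agents ($\hat\beta=\beta$) and for fully naïve agents ($\hat\beta=1$).

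Their theorems leave the converse open for every other $\hat\beta$, although their informal discussion anticipates it. Their proof for sophisticated agents uses a linear system, which becomes non-linear under partial naïveté. Their proof for naïve agents needs better payoffs to raise the value of waiting, and they show by example that this can fail when the agent foresees its own bias. The gap matters, because an agent that knows of its bias but underestimates it falls under neither theorem.

In this paper, we close this gap, and we do so for general discount functions. We first extend the monotonicity of completion rates beyond the quasi-hyperbolic case. We then show that every monotone profile can be explained. Finally, we show that the ambiguity can be removed by observing all penalties, but not by observing finitely many.

Our use of general discounting comes from inverse reinforcement learning (IRL), where our approach also has a parallel. Skalse and Abate (2024) study agents with arbitrary discount functions by first prescribing the $Q$-values, and then building a reward that produces them, working backwards from the end of the episode. This requires no Bellman equation. They also point out that the construction breaks down if the $Q$-values depend on time while the reward may not, which is the situation here. We prescribe the value of waiting at each distance from the deadline, give each of these values its own band of payoffs, and close the construction with a fixed point. The main new step is a pair of inequalities, applied by backward induction, which stop the bands from collapsing.

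### Related Work

The distinction between naïve and sophisticated agents goes back to Strotz (1955). O'Donoghue and Rabin (1999, 2001) applied it to task completion, and introduced partial naïveté.

The closest work is that of Heidhues and Strack (2021). We use their model, and two of their devices. The first is to search for a fixed point of a map from cutoffs to distributions and back. They do this with Tarski's theorem, which requires the map to be monotone, whereas our argument does not. The second is to collapse the mass between adjacent cutoffs to its mean, which we use in Proposition 3. We know of no earlier proof of their converse for partially naïve agents, or for general discount functions.

A separate literature studies present bias in dynamic discrete choice (Fang and Wang 2015; Abbring and Daljord 2020; Tsubota 2021; Abbring, Daljord, and Iskhakov 2025). There the distribution of the shocks is taken to be known, while here it is the main unknown. In IRL, Cao, Cohen, and Szpruch (2021) reduce ambiguity by combining several environments, and Theorem 4 is in the same spirit.

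## 2 Preliminaries

This section describes the decision problem and the data that an analyst observes.

### Task Completion

We label each period by the number $n\ge 0$ of opportunities that remain after it, so period $0$ is the deadline. In each period, the agent sees a payoff $Y$, drawn independently from a distribution $F$ with finite mean. It then either completes the task and receives $Y$, or waits and receives $0$. We write $F(y)=\mathbb P(Y\le y)$ and $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$. We say that $F$ is *costly* if $F(0)=1$. A costly $F$ has *full support* if it is continuous and strictly increasing on $(-\infty,0]$.

An agent that never completes the task receives a *penalty* $z\le0$ one period after the deadline. The task is *penalised* if $z<0$, and *optional* if $z=0$. We also allow *mandatory* tasks, which must be completed by the deadline.

A *discount function* is a non-increasing function $d:\mathbb N\to(0,1]$ with $d(0)=1$. Examples include *quasi-hyperbolic* discounting, where $d(t)=\beta\delta^t$ for $t\ge1$ (Laibson 1997), and *hyperbolic* discounting, where $d(t)=1/(1+\kappa t)$.

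A sequence of *cutoffs* $c=(c_0,c_1,\dots)$ describes the policy that completes the task in period $j$ exactly when $Y>c_j$. Suppose that the agent waits in period $n$ and then follows $c$, and let $Y_1,Y_2,\dots$ be the subsequent draws. Let $\tau_n$ be the first $k\in\{1,\dots,n\}$ with $Y_k>c_{n-k}$, and let $X_n=Y_{\tau_n}$. If there is no such $k$, let $\tau_n=n+1$ and $X_n=z$. Writing
$$q_j=F(c_j),\qquad m_j=\mathbb E[Y;Y>c_j],$$
the *value of waiting* is
$$W_n(d,c)=\mathbb E[d(\tau_n)X_n]=\sum_{k=1}^n d(k)\,q_{n-1}\cdots q_{n-k+1}\,m_{n-k}+d(n+1)\,q_{n-1}\cdots q_0\,z. \tag{1}$$
Empty products equal $1$. Note that $W_n$ depends on $c$ only through $c_0,\dots,c_{n-1}$. For a mandatory task, every period-$0$ cutoff is $-\infty$, and we use (1) only for $n\ge1$, with $z=0$.

### Partial Identifiability

If the agent uses the cutoffs $v=(v_0,v_1,\dots)$, then the analyst observes the *completion rates*
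$$p_n=1-F(v_n).$$
The analyst knows whether the task is mandatory, and knows $z$, but does not know $F$.

**Definition 1.** A *profile* is a sequence $p=(p_0,p_1,\dots)$ with $\inf_n p_n>0$ and $p_n<1$ for all $n$, except that $p_0=1$ for a mandatory task. It is *monotone* if $p_0\ge p_1\ge\cdots$. We say that $F$ *rationalises* $p$ for an agent if that agent's completion rates under $F$ are $p$.

A monotone profile thus rises towards the deadline. An infinite profile records behaviour under every possible deadline. Our results also cover finite data $p_0,\dots,p_N$, since we can extend them by repeating $p_N$.

## 3 The Partially Naïve Setting

An agent's cutoffs depend on how it discounts, and on how it expects to behave later. We allow these expectations to be wrong at every order.

**Definition 2.** A *hierarchical agent* is a sequence of discount functions $(d_0,d_1,\dots)$. Its cutoffs are $v=v^0$, where
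$$v^\ell_n=W_n(d_\ell,v^{\ell+1})\qquad\text{for all }\ell\ge 0.$$
It is *partially naïve*, and is written $(d,\hat d)$, if it has the form $(d,\hat d,\hat d,\dots)$. It is *sophisticated* if also $\hat d=d$.

Such an agent discounts with $d_0$. It believes that its future selves discount with $d_1$, that they attribute $d_2$ to their own future selves, and so on. The cutoffs are well defined, by induction on $n$.

The $(\beta,\hat\beta,\delta)$ agent of Heidhues and Strack is the partially naïve agent with $d(t)=\beta\delta^t$ and $\hat d(t)=\hat\beta\delta^t$ for $t\geq1$. In that case, Definition 2 gives their recursion
$$v_{n+1}=\beta\delta\,\mathbb E\big[Y;Y>(\hat\beta/\beta)v_n\big]+\delta F\big((\hat\beta/\beta)v_n\big)\,v_n,\qquad v_0=\beta\delta z.$$

With general discounting, an agent that expects to follow its current plan needs a separate definition.

**Definition 3.** The *naïve agent* with discount function $d$ has cutoffs $v_n=\sup\mathbb E[d(\sigma)X]$. The supremum is over all stopping plans for the remaining $n$ opportunities, and $\sigma$ and $X$ are the resulting delay and payoff. As before, $\sigma=n+1$ and $X=z$ if the task is never completed.

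By an *agent*, we mean a hierarchical or a naïve agent. Some of our results use one further condition.

**Definition 4.** An agent is *regular* if it is naïve, or if it is a partially naïve agent $(d,\hat d)$ such that, for all $j,k\ge1$,
$$d(k+j)\ge d(k)\hat d(j)\qquad\text{and}\qquad \hat d(k+j)\ge\hat d(k)\hat d(j).$$

Intuitively, a regular agent never expects its future selves to be more patient than it would like them to be. Every agent with $(\beta,\hat\beta,\delta)\in(0,1]^3$ is regular. So is every hyperbolic agent with true parameter $\kappa$ and believed parameter $\hat\kappa\ge\kappa/(1+\kappa)$.

The following example shows how two different agents can produce the same data.

**Example 1.** Let `Taxes` be a task with three periods and $z=-32$.

- The first agent is sophisticated and does not discount. Its payoffs are uniform on $\{-40,-24,-16,0\}$. Its cutoffs are $(v_0,v_1,v_2)=(-32,-18,-13)$.
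- The second agent has $(\beta,\hat\beta,\delta)=(1/2,3/4,1)$. Its payoffs are uniform on $\{-40,-8,-4,0\}$. Its cutoffs are $(-16,-5.5,-2.875)$.

Both have completion rates $(p_0,p_1,p_2)=(3/4,1/2,1/4)$. The first agent is time-consistent. The second expects to use the cutoff $-8.25$ in period $1$, and so wrongly believes that it will then finish with probability $3/4$.

## 4 Partial Identifiability From Completion Times

We first characterise the data that each agent can produce under a fixed penalty. We then ask what changes if the penalty varies. All proofs are in the appendix.

### Exact Characterisation

Our first result gives a testable restriction. For quasi-hyperbolic agents, it is Theorem 1 of Heidhues and Strack (2021).

**Theorem 1.** *Suppose that $F$ is costly, or that the agent is regular. Then $v_0\le v_1\le\cdots$, and hence $p_0\ge p_1\ge\cdots$.*

Since $v_n$ is the value that the agent assigns to having $n$ further opportunities, such an agent never wants an earlier deadline. Heidhues and Strack remark that self-imposed deadlines must reflect either non-stationary payoffs or preferences that are not quasi-hyperbolic. Theorem 1 shows that, for a single costly task with stationary payoffs, a different discount function cannot explain them.

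Our core results show that there is no other restriction.

**Theorem 2.** *Let the task be penalised or mandatory. For every agent and every monotone profile $p$, there is a costly distribution with bounded support that rationalises $p$.*

**Theorem 3.** *Let the task be optional. For every regular agent and every monotone profile $p$, there is a distribution with bounded support that rationalises $p$.*

In both constructions, the agent is indifferent with probability zero, so the results do not depend on how ties are broken. Together with Theorem 1, they settle the open case.

**Corollary 1.** *Fix any $(\beta,\hat\beta,\delta)\in(0,1]^3$, and any optional, penalised or mandatory task. A profile can be rationalised for this agent if and only if it is monotone. The same holds for every regular agent.*

In other words, a profile is consistent either with all regular agents or with none of them. It gives no bound on present bias, naïveté or long-run patience, even if the other two are known. For penalised or mandatory tasks that are known to be costly, Theorems 1 and 2 give the same conclusion for all agents.

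It would not help to observe how good each day is relative to the others. Write $Y=F^{-1}(U)$, with $U$ uniform on $(0,1)$. The agent completes the task in period $n$ exactly when $U>1-p_n$. All rationalisations of $p$ therefore induce the same policy on the states $(n,U)$.

The distributions in Theorem 2 have atoms, but for finite and strictly monotone data these can be avoided.

**Proposition 1.** *Let the task be penalised, and let $1>p_0>\dots>p_N>0$. For every agent, these completion rates are produced by a costly distribution that has full support and a density.*

On the other hand, regularity cannot simply be dropped from Theorem 3.

**Proposition 2.** *Let the task be optional, and consider a sophisticated agent with $d(2)<d(1)^2$. There is a monotone profile that no distribution rationalises for this agent.*

Monotone data on an optional task can thus refute a sophisticated agent that is biased towards the *future*.

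### Varying the Penalty

Theorem 2 shows that varying the deadline does not help the analyst. We next suppose that the analyst can vary the penalty, while the agent and $F$ stay fixed.

**Theorem 4.** *Let $N\ge1$, and let $(d,\hat d)$ and $(d',\hat d')$ be regular partially naïve agents. Let $F$ be costly with full support, and let $F'$ be arbitrary. Suppose that, for every $z<0$, the first agent under $F$ and the second agent under $F'$ have the same completion rates $p_0,\dots,p_N$. Then*
$$F'=F,\qquad d'(k)=d(k)\ \text{ for }k\le N+1,\qquad \hat d'(k)=\hat d(k)\ \text{ for }k\le N.$$

These are all the values of $d$ and $\hat d$ that enter $p_0,\dots,p_N$. For quasi-hyperbolic agents, $N=1$ is enough, because
$$\delta=d(2)/d(1),\qquad\beta=d(1)/\delta,\qquad\hat\beta=\hat d(1)/\delta.$$
Scaling $z$ and $Y$ by the same positive constant does not change behaviour. To identify the discount functions, it is therefore enough to know the penalties up to a common scale, as with fines and utility that is linear in money.

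Finitely many penalties do not give point identification.

**Proposition 3.** *Let $(d,\hat d)$ be partially naïve, let $F$ be atomless, let $N\in\mathbb N$, and let $Z$ be a finite set of penalties. There are $\varepsilon>0$ and a distribution $F'$, costly if $F$ is, with the following property. If $d'$ and $\hat d'$ are within $\varepsilon$ of $d$ and $\hat d$ on $\{1,\dots,N+1\}$, then $(d',\hat d')$ under $F'$ has the same rates $p_0,\dots,p_N$ as $(d,\hat d)$ under $F$, for every $z\in Z$.*

## 5 Discussion and Further Work

We have shown that the non-identifiability theorem of Heidhues and Strack holds for every degree of naïveté. For penalised and mandatory tasks, it also holds for every discount function and every hierarchy of beliefs in Definition 2. Within this model, an estimate of time preferences that uses only completion rates under one penalty must therefore rest on further assumptions about the payoffs. We have also shown that variation in the penalty can replace parametric assumptions.

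Several questions remain. For optional tasks, we have a sufficient condition and a counterexample, but no exact description of the agents that can produce every monotone profile. Theorem 4 uses very small and very large penalties, and we have not studied how tight the bounds from a few moderate penalties are. Finally, our agents are certain about their future preferences, and it would be interesting to consider agents that learn about them over time.

## Appendix: Proofs

We use one external result, the Schauder–Tychonoff theorem (Tychonoff 1935). It states that every continuous self-map of a non-empty, compact, convex subset of a locally convex Hausdorff space has a fixed point.

### Core Lemmas

**Lemma 1.** *Suppose that the task is not mandatory. Every cutoff of every agent, at every level $\ell$, is at least $z$, and depends on $F$ only through the law of $\max(Y,z)$. If $F(b)=1$ for some $b\ge0$, then a period-$n$ cutoff computed with the discount function $d$ is at most*
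$$b-F(z)^n\big(b-d(n+1)z\big).$$

*Proof.* Consider a cutoff plan for $n$ opportunities whose cutoffs are all at least $z$. Its value depends only on the law of $\max(Y,z)$. Its payoff is at least $z$, and so is its discounted payoff, since $z\le0$ and $d\le1$. If $F(b)=1$, then the discounted payoff is at most $b$, and it equals $d(n+1)z$ when all $n$ draws are at most $z$. The value of such a plan thus satisfies all three claims.

For a hierarchical agent, the lemma now follows by induction on $n$, for all levels at once.

For a naïve agent, backward induction gives an optimal plan that stops at delay $k$ exactly when $d(k)Y_k$ exceeds the optimal value of continuing. That value is at least $d(n+1)z\ge d(k)z$. The supremum in Definition 3 can therefore be restricted to plans of the above kind. ∎

The next two lemmas bound the value of one extra period. The first applies when completing the task is unpleasant on average. It does not require the cutoffs $c$ to be optimal for anyone.

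**Lemma 2.** *Let $c_0\le\dots\le c_n$, with $m_j\le0$ for all $j\le n$. Suppose that $c_0\ge z$, or that $c_0=-\infty$ and $n\ge1$. Then, for every discount function $d$,*
$$W_{n+1}(d,c)-W_n(d,c)\ \ge\ d(n+1)\,q_0\cdots q_{n-1}\,\mathbb E[Y-z;Y>c_n]\ \ge\ 0.$$

*Proof.* Let $h=1-q_n$ and $e(k)=d(k)-(1-h)d(k+1)$. Since $d$ is non-increasing, $e(k)\ge h\,d(k)\ge0$. Conditioning on the first draw gives
$$W_{n+1}=d(1)m_n+(1-h)\,\mathbb E[d(\tau_n+1)X_n], \tag{2}$$
and so
$$W_{n+1}-W_n=d(1)m_n-\mathbb E[e(\tau_n)X_n].$$
If $h=0$, then $m_n=0$, and the claim follows because $\mathbb E[X_n;\tau_n=k]\le0$ for every $k$.

Now let $h>0$, and put $a=m_n/h=\mathbb E[Y\mid Y>c_n]\le0$. The same conditioning gives
$$\mathbb E[d(\tau_{n+1})]=h\,d(1)+(1-h)\,\mathbb E[d(\tau_n+1)].$$
Hence $\mathbb E[e(\tau_n)]-h\,d(1)=\mathbb E[d(\tau_n)-d(\tau_{n+1})]$, and we obtain
$$W_{n+1}-W_n=\mathbb E\big[e(\tau_n)(a-X_n)\big]+(-a)\,\mathbb E\big[d(\tau_n)-d(\tau_{n+1})\big]. \tag{3}$$

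Since $c$ is non-decreasing, we have $\tau_{n+1}\ge\tau_n$ when both are computed from the same draws. The second term of (3) is therefore non-negative.

For the first term, let $k\le n$ satisfy $\mathbb P(\tau_n=k)>0$. Since $c_{n-k}\le c_n$, we have
$$\mathbb E[X_n\mid\tau_n=k]=\mathbb E[Y\mid Y>c_{n-k}]\le a.$$
The first term is thus at least its contribution from $\{\tau_n=n+1\}$, which is $q_0\cdots q_{n-1}\,e(n+1)(a-z)$. If $c_0=-\infty$ and $n\ge1$, then this is zero, and so is the claimed bound. Otherwise $a\ge z$, and
$$e(n+1)(a-z)\ge d(n+1)\,h\,(a-z)=d(n+1)\,\mathbb E[Y-z;Y>c_n]\ge0.\qquad∎$$

**Lemma 3.** *Let $z=0$ and $c_0\le\dots\le c_n$, with $m_j\ge0$ for all $j\le n$. Suppose that $c_j\le W_j(\hat d,c)$ for $1\le j\le n$, and that $d(k+i)\ge d(k)\hat d(i)$ for all $i,k\ge1$. Then*
$$W_{n+1}(d,c)-W_n(d,c)\ \ge\ d(n+1)\,q_0\cdots q_{n-1}\,m_0.$$

*Proof.* Run the problems with $n$ and $n+1$ opportunities on the same draws, so that $\tau_{n+1}\ge\tau_n$.

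Condition on $\tau_n=k\le n$ and on $Y_k$, and let $j=n+1-k$. The shorter problem yields $d(k)Y_k$. If $Y_k>c_j$, then the longer problem yields the same. Otherwise, it continues with $j$ opportunities and fresh draws. Since $\mathbb E[X_j;\tau_j=i]\ge0$ for every $i$, its conditional value is
$$\mathbb E[d(k+\tau_j)X_j]\ \ge\ d(k)W_j(\hat d,c)\ \ge\ d(k)c_j\ \ge\ d(k)Y_k.$$

The remaining event $\{\tau_n=n+1\}$ has probability $q_0\cdots q_{n-1}$. On this event, the shorter problem yields $0$, and the longer problem has conditional value $d(n+1)m_0$. ∎

**Lemma 4.** *For a naïve agent and a task that is not mandatory,*
$$v_{n+1}-v_n\ \ge\ d(n+1)\,F(z)^n\,\mathbb E[Y-z;Y>z].$$
*For a mandatory task, $v_{n+1}\ge v_n$.*

*Proof.* Take the optimal plan for $n$ opportunities from the proof of Lemma 1. With probability at least $F(z)^n$, it never stops, and yields $d(n+1)z$. Extend it by accepting $Y_{n+1}$ exactly when $Y_{n+1}>z$. On that event, its conditional value becomes
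$$d(n+1)\mathbb E[Y;Y>z]+d(n+2)F(z)z\ \ge\ d(n+1)\big(z+\mathbb E[Y-z;Y>z]\big).$$
For a mandatory task, $v_0=-\infty$, and every plan for $n\ge1$ opportunities remains available with $n+1$. ∎

**Lemma 5.** *Suppose that the task is not mandatory, and let $b\ge0$. Let $F_i\to F$ in total variation, with $F_i(b)=F(b)=1$. Suppose that $F$ has no atom at any of the agent's cutoffs under $F$, at any level. Then $v_n(F_i)\to v_n(F)$ for every $n$.*

*Proof.* Let $c^i\to c$, with $c^i\ge z$, and suppose that $F$ has no atom at $c$. Then $F_i(c^i)\to F(c)$. Also, $\int_{(c^i,b]}y\,dF_i\to\int_{(c,b]}y\,dF$, because $y$ is bounded on $[z,b]$. For a hierarchical agent, the claim now follows from (1) by induction on $n$, for all levels at once.

For a naïve agent, each plan in the proof of Lemma 1 has its discounted payoff in $[z,b]$. Its values under $F_i$ and $F$ therefore differ by at most $n(b-z)$ times the total variation distance. The same bound holds for the supremum. ∎

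### Monotonicity

**Proof of Theorem 1.** Naïve agents are covered by Lemma 4. For a mandatory task, the inequality between the cutoffs of periods $0$ and $1$ is trivial, so the inductions below then start at $n=1$.

First let $F$ be costly, and consider a hierarchical agent. Suppose that $v^\ell_0\le\dots\le v^\ell_n$ for all $\ell$. Every $m_j$ is non-positive, so Lemmas 1 and 2, with $d=d_\ell$ and $c=v^{\ell+1}$, give $v^\ell_{n+1}\ge v^\ell_n$. The claim follows by induction.

Next let $F$ be arbitrary, and let $(d,\hat d)$ be regular. Write $c=v^1$, so that $c_j=W_j(\hat d,c)$ and $v_j=W_j(d,c)$. Suppose that $c_0\le\dots\le c_n$. It is enough to show that $W_{n+1}(g,c)\ge W_n(g,c)$ for both $g=d$ and $g=\hat d$.

We first note that if $i\le j\le n$ and $m_i\ge0$, then $m_j\ge0$. This is clear if $c_j\ge0$. If $c_j<0$, then $m_j=m_i-\mathbb E[Y;c_i<Y\le c_j]\ge m_i$.

*Case 1: $m_n<0$.* Then $m_j<0$ for all $j\le n$, and Lemma 2 applies.

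*Case 2: $m_n\ge0$.* Let $r$ be the least index with $m_r\ge0$, so that $m_r,\dots,m_n\ge0$. For $r\le j\le n+1$, write
$$W_j(g,c)=P_j(g)+L_j(g),$$
where $P_j$ collects the terms of (1) that contain some $m_i$ with $i\ge r$, and $L_j$ collects the rest.

Every term of $L_j$ is non-positive. In passing from $L_n$ to $L_{n+1}$, each term is multiplied by $q_n$, and its weight $g(k)$ is replaced by $g(k+1)$. Hence $L_{n+1}(g)\ge L_n(g)$.

Moreover, $P_j(g)$ is the value of waiting with $j-r$ opportunities, zero penalty, and the cutoffs $(c_r,c_{r+1},\dots)$. For $r<j\le n$, we have $c_j=P_j(\hat d)+L_j(\hat d)\le P_j(\hat d)$. By regularity, Lemma 3 applies to these shifted cutoffs, and gives $P_{n+1}(g)\ge P_n(g)$. This completes the induction. ∎

### Rationalising a Profile

**Proof of Theorems 2 and 3.** We first treat penalised and optional tasks together. Let $b=0$ if $z<0$, and let $b=1$ if $z=0$. Let $d$ be the agent's own discount function, and let $p_\infty=\inf_n p_n>0$.

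*Step 1: the cutoffs stay apart.* Let $\mathcal D$ be the set of distributions on $[z-1,b]$ that satisfy $F(z)=1-p_0$, have an atom of mass $p_\infty$ at $b$, and have no atom in $[z,b)$. This set is non-empty. Put
$$\eta_n=d(n+1)(1-p_0)^n\,p_\infty\,(b-z)>0.$$

Let $F\in\mathcal D$. By Lemma 1, all cutoffs at all levels lie in $[z,b)$. We claim that
$$v_{n+1}(F)-v_n(F)\ge\eta_n\qquad\text{for all }n. \tag{4}$$
For a naïve agent, this is Lemma 4. Otherwise, let $c=v^1$. This sequence is non-decreasing, by the proof of Theorem 1, and each $q_j$ is at least $F(z)=1-p_0$.

- If $z<0$, then $F$ is costly and $\mathbb E[Y-z;Y>c_n]\ge p_\infty(b-z)$, so Lemma 2 gives (4).
- If $z=0$, then the agent is regular, every $m_j$ is non-negative, and $m_0\ge p_\infty$, so Lemma 3 gives (4).

*Step 2: prescribing the values of waiting.* Let
$$K=\big\{x\in[z,b]^{\mathbb N}:\ x_0=d(1)z,\ \ x_{n+1}-x_n\ge\eta_n\text{ for all }n\big\}.$$
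This set is convex, and it is compact and metrisable in the product topology. By Step 1, it contains $v(F)$ for every $F\in\mathcal D$, and so it is non-empty. For $x\in K$, define
$$F_x=(1-p_0)\,\Delta_{z-1}+\sum_{n\ge0}(p_n-p_{n+1})\,\mathrm{Unif}(x_n,x_{n+1})+p_\infty\,\Delta_b,$$
where $\Delta_y$ is the point mass at $y$. Since $z\le x_0<x_1<\dots<b$, we have $F_x\in\mathcal D$, and
$$1-F_x(x_n)=p_n\qquad\text{for all }n. \tag{5}$$

*Step 3: the fixed point.* Each uniform component of $F_x$ is continuous in $x$ in total variation, because its interval has length at least $\eta_n$. The weights are summable, so $x\mapsto F_x$ is also continuous in total variation. By Step 1 and Lemma 5, $x\mapsto v(F_x)$ is a continuous map from $K$ to $K$. By the Schauder–Tychonoff theorem, it has a fixed point $x$.

By (5), $F_x$ rationalises $p$. It has bounded support, it is costly if $z<0$, and it has no atom at any cutoff.

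*Step 4: mandatory tasks.* Apply the above to the profile $(p_1,p_2,\dots)$, with $z=-1$. In the resulting distribution, move the atom at $z-1$ to
$$z-\frac{\mathbb E[Y-z;Y>z]}{1-p_1}<z.$$
By Lemma 1, no cutoff changes, and now $\mathbb E[Y]=z$.

Under this distribution, a forced final draw has the same expected payoff as the penalty $z$. By induction on $n$, the period-$(n+1)$ cutoffs of the mandatory task therefore equal the period-$n$ cutoffs of the penalised task, at every level. The completion rates of the mandatory task are thus $(1,p_1,p_2,\dots)$. ∎

**Proof of Corollary 1.** A $(\beta,\hat\beta,\delta)$ agent is regular, since both inequalities in Definition 4 reduce to $\hat\beta\le1$. For regular agents, necessity is Theorem 1, and sufficiency is given by Theorems 2 and 3. ∎

**Proof of Proposition 1.** For a naïve agent, write $d_0=d_1=d$. Let
$$\alpha=(1-p_0)/2,\qquad\rho=\min\{d_0(N+1),d_1(N+1)\}\,\alpha^N|z|\le|z|.$$
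Let $\mathcal D'$ be the non-empty set of atomless costly distributions that satisfy $F(z)\ge\alpha$ and, as measures, dominate $(p_N/2)\,\mathrm{Unif}(-\rho,0)$.

Let $F\in\mathcal D'$. By Lemma 1, the cutoffs at levels $0$ and $1$ lie in $[z,-\rho]$ in all periods $n\le N$. For every $c\in[z,-\rho]$, we have
$$\mathbb E[Y-z;Y>c]\ge(p_N/2)(|z|-\rho/2)\ge p_N|z|/4.$$
Theorem 1 and Lemmas 2 and 4 therefore give, for $n<N$,
$$v_{n+1}-v_n\ge\eta'_n:=d_0(n+1)\,\alpha^np_N|z|/4.$$

Let $K'$ be the set of $x\in[z,-\rho]^{N+1}$ with $x_0=d_0(1)z$ and $x_{n+1}-x_n\ge\eta_n'$ for $n<N$. This set is compact and convex, and it contains $(v_0,\dots,v_N)$ for every $F\in\mathcal D'$. Let $G_y$ be the law of $y$ minus a standard exponential variable, and define
$$F_x=\alpha G_z+\alpha G_{x_0}+\sum_{n<N}(p_n-p_{n+1})\,\mathrm{Unif}(x_n,x_{n+1})+\frac{p_N}{2}\,\mathrm{Unif}(x_N,0)+\frac{p_N}2\,\mathrm{Unif}(-\rho,0).$$
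Then $F_x$ lies in $\mathcal D'$, has full support and a density, and satisfies (5) for $n\le N$. As in Step 3, the map $x\mapsto(v_n(F_x))_{n\le N}$ is a continuous self-map of $K'$, and any fixed point gives the result. ∎

**Proof of Proposition 2.** Choose $0<q_0<q_1<q_2<q_3<1$ such that
$$(q_2-q_1)\big(d(1)^2-d(2)\big)>d(3)\,q_1q_2.$$
This holds if $q_2=1/2$ and $q_1$ is small. Take a monotone profile with $p_n=1-q_n$ for $n\le3$, and suppose that $F$ rationalises it. Since $F(v_n)=q_n$, we must have $0=v_0<v_1<v_2<v_3$.

The agent is sophisticated, so $c=v$. We have $m_0>0$ and $m_1\le m_0$, and
$$m_1-m_2=\mathbb E[Y;v_1<Y\le v_2]\ge(q_2-q_1)v_1=(q_2-q_1)\,d(1)\,m_0.$$
By (1),
$$\begin{aligned}v_3-v_2&=-d(1)(m_1-m_2)+d(2)(q_2m_1-q_1m_0)+d(3)q_1q_2m_0\\&\le m_0\Big[-(q_2-q_1)\big(d(1)^2-d(2)\big)+d(3)q_1q_2\Big]<0,\end{aligned}$$
which is a contradiction. ∎

### Identification From Several Penalties

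**Proof of Theorem 4.** Write $v$ and $c$ for the actual and believed cutoffs of the first agent, and $v'$ and $c'$ for those of the second.

*Step 1: the distribution, up to scale.* Equality of $p_0$ gives $F'(d'(1)z)=F(d(1)z)$ for all $z<0$. Let $\lambda=d'(1)/d(1)$. Then $F'(\lambda y)=F(y)$ for all $y<0$. Since $F(y)\to1$ as $y\uparrow0$, it follows that $F'$ is the law of $\lambda Y$, where $Y\sim F$.

By Lemma 1, all cutoffs of both agents lie in $[z,0)$. Since $F$ is strictly increasing on $(-\infty,0]$, equality of $p_n$ gives $v'_n=\lambda v_n$ for all $n\le N$ and all $z<0$.

*Step 2: the scale.* Let $\mu=\mathbb E[Y]<0$. We have $c_0=\hat d(1)z$ and
$$v_1=d(1)\,\mathbb E[Y;Y>c_0]+d(2)F(c_0)z.$$
As $z\to-\infty$, we have $F(c_0)z\to0$, because $Y$ is integrable. Hence $v_1\to d(1)\mu$. In the same way, $v'_1\to d'(1)\lambda\mu=\lambda^2d(1)\mu$. Since $v'_1=\lambda v_1$, we get $\lambda=1$. Thus $F'=F$, and $v'_n=v_n$ for $n\le N$.

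*Step 3: the discount function.* Let $z\uparrow0$. Since $c_j\in[z,0)$, we have $q_j\ge F(z)\to1$ and $|m_j|\le|z|(1-F(z))=o(|z|)$. By (1), $v_n/z\to d(n+1)$. Likewise, $v'_n/z\to d'(n+1)$. Thus $d'(k)=d(k)$ for $k\le N+1$.

*Step 4: the beliefs.* Fix $z<0$. Let $0\le n<N$, and suppose that $\hat d'(k)=\hat d(k)$ for $k\le n$. This holds for $n=0$. Then $c'_j=c_j$ for $j<n$, so $(\tau_n,X_n)$ has the same law for both agents. By Step 3, the number
$$u=\mathbb E[d(\tau_n+1)X_n]/d(1)$$
is also the same for both.

Regularity gives $d(j+1)/d(1)\ge\hat d(j)$ for all $j\ge1$. Since $X_n\le0$, it follows that $c_n\in[u,0]$, and similarly that $c'_n\in[u,0]$. By (2),
$$v_{n+1}=d(1)\big(u+\mathbb E[Y-u;Y>c_n]\big),$$
and the same equation relates $v'_{n+1}$ to $c'_n$. Since $F$ has full support, $t\mapsto\mathbb E[Y-u;Y>t]$ is strictly decreasing on $[u,0]$. Hence $c'_n=c_n$. By (1),
$$0=c_n-c'_n=\big(\hat d(n+1)-\hat d'(n+1)\big)\,q_0\cdots q_{n-1}\,z.$$
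Every $q_j$ is positive, so $\hat d'(n+1)=\hat d(n+1)$. The result follows by induction. ∎

**Proof of Proposition 3.** Let $C$ be the finite set of all actual and believed cutoffs of $(d,\hat d)$ under $F$, over all periods $n\le N$ and all $z\in Z$. Since $F$ is atomless, $C$ has probability zero. For each open interval of $\mathbb R\setminus C$ with positive mass, move that mass to its conditional mean, which lies inside the interval. Call the result $F'$. If $F$ is costly, then so is $F'$.

At every $t\in C$, the quantities $\mathbb P(Y\le t)$ and $\mathbb E[Y;Y>t]$ are the same under $F'$ as under $F$. Moreover, there is an $r>0$ such that, under $F'$, both are constant on $[t-r,t+r]$ for each $t\in C$. Choose $\varepsilon>0$ such that
$$\varepsilon\Big(N\,\mathbb E_F|Y|+\max_{z\in Z}|z|\Big)\le r.$$

Fix $z\in Z$. We claim that, for each $n\le N$, the actual and believed cutoffs of $(d',\hat d')$ under $F'$ are within $r$ of those of $(d,\hat d)$ under $F$. Suppose that this holds in all periods $j<n$. Then both agents have the same $q_j$ and $m_j$ for $j<n$. By (1), their period-$n$ cutoffs differ by at most $\varepsilon(n\,\mathbb E_F|Y|+|z|)\le r$. The claim follows by induction, and by the choice of $r$, the completion rates agree. ∎
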